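\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{THEOREM}
\newtheorem{corollary}{COROLLARY}
\newtheorem{lemma}{LEMMA}
\newtheorem{assumption}{ASSUMPTION}
\newcommand{\T}{\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\numberwithin{equation}{section}

\begin{document}

\title{Adjusted exponentially tilted likelihood on misspecified moment models: the effect of one pseudo-observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract}:
Exponentially tilted (ET) likelihood is valued for its stability under misspecification, and it is often computed after adding one pseudo-observation, equal to $-\log(n)/2$ times the mean of the estimating functions. This paper determines what the adjusted likelihood estimates when the moment model is false. The pseudo-observation acts as a cap of $2$ on the Jeffreys divergence $J$ between the data distribution and its tilt. The adjustment is negligible when $J<1$. When $1\le J<2$ it produces a bias of order $n^{J/2-1}\log n$, so that root-$n$ consistency and BIC-tuned variable selection fail unless explicit coefficients vanish. When $J>2$ it changes the pseudo-true value. With $o(n)$ moments and a diverging misfit, the estimator asymptotically minimizes the continuous updating criterion. The same adjustment turns empirical likelihood into continuous updating, and it can make exponentially tilted empirical likelihood select the worst fitting parameter. A covariance structure example is solved in closed form.

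\section{Introduction}

\noindent Exponential tilting (Kitamura and Stutzer, 1997; Imbens, Spady and Johnson, 1998) estimates the parameter of a moment model $E\{g(X;\theta)\}=0$ by reweighting the sample as little as possible in relative entropy. A main argument for it concerns false models. Schennach (2007) showed that empirical likelihood (EL) can lose root-$n$ convergence under misspecification, whereas ET and her exponentially tilted empirical likelihood (ETEL) keep it under exponential moment conditions. Chib, Shin and Simoni (2018) proved that the misspecified ETEL posterior concentrates at a pseudo-true value. Tang, Yan and Zhao (2016) proposed a penalized ET (PET) likelihood for growing dimensional models on the same grounds.

These likelihoods are undefined when zero is outside the convex hull of the $g(X_i;\theta)$. Chen, Variyath and Abraham (2008) repaired EL by adding the pseudo-observation $-an^{-1}\sum_ig(X_i;\theta)$, with the now conventional level $a=\max\{1,\log(n)/2\}$. Zhu et al.\ (2009) carried the device over to tilted likelihoods; Liu and Chen (2010) chose $a$ to reproduce the Bartlett correction; Lunardon and Adimari (2016) treated the power divergence family; and Yu and Bondell (2024) used the adjustment in Bayesian inference. For a correct model the conventional adjustment has no first-order effect. Tang et al.\ (2016) state their robustness theorem for the unadjusted criterion, and compute with the adjusted one in their structural equation experiment. This suggests a question that, as far as we know, has not been studied: does the robustness of ET survive the adjustment?

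In this paper we show that it survives only up to a sharp threshold. The reason is that the pseudo-observation enters the ET criterion through the term $n^{-1}e^{as}$, where $s$ is the Jeffreys divergence of the tilt. At the conventional level this term is $n^{s/2-1}$. We prove that (i) the adjusted likelihood is close to an ET likelihood constrained by $s\le2$, for every data set and dimension; (ii) in general the estimator loses root-$n$ consistency at divergence $1$ and changes its limit beyond divergence $2$, and it has an explicit bias and a normal limit in every regime; (iii) the adjusted PET likelihood tuned by the aBIC criterion of Tang et al.\ (2016) selects consistently below divergence $1$ and, in general, nowhere else; (iv) under any fixed misspecification with light tails, adjusted EL converges to the pseudo-true value of the continuous updating (CU) estimator of Hansen, Heaton and Yaron (1996), while the adjusted ETEL posterior can leave every compact set; and (v) when misfit accumulates over a growing number of moments, adjusted ET minimizes the CU criterion and adjusted ETEL maximizes it.

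The closest earlier results concern the size of the likelihood ratio. Emerson and Owen (2009) and Chen and Huang (2013) showed that the adjusted EL ratio is bounded. The former paper also obtained Hotelling's statistic as a limit when two artificial points are moved far away, which is related to our CU limit for EL. Ghosh and Chaudhuri (2019) expanded the misspecified EL ratio in the reciprocal of the sample extreme, whose role is played here by the pseudo-observation. Kim, MacEachern and Peruggia (2023) warned informally that parameter-dependent pseudo-data may make an ETEL posterior irregular.

Section 2 gives the results, Section 3 works out an example, and Section 4 discusses their scope. All proofs are in the Appendix.

\section{Methods}

\subsection{Adjusted exponentially tilted likelihood}

\noindent Let $X_1,\ldots,X_n$ be independent copies of $X\sim P$. Let $g(x;\theta)\in\R^r$ be continuous in $\theta\in\Theta\subset\R^p$. We do not assume that $\mu(\theta)=Eg(X;\theta)$ vanishes anywhere. Write $g_i=g(X_i;\theta)$, $\bar g=n^{-1}\sum_{i=1}^ng_i$ and $g_{n+1}=-a\bar g$, where $1\le a<n$. Put
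\[
\kappa=\log(n)/a,
\]
so that the conventional level is $\kappa=2$. Up to an additive constant, the adjusted ET likelihood is
\[
\ell_a(\theta)=\min_{\nu\in\R^r}F_n(\theta,\nu),\qquad
F_n(\theta,\nu)=\log\Big\{\frac1n\sum_{i=1}^{n+1}\exp(\nu^{\T}g_i)\Big\}.
\]
The minimum is attained at some $\hat\nu=\hat\nu(\theta)$, because zero is a strictly positive combination of $g_1,\ldots,g_{n+1}$. The adjusted ET estimator $\hat\theta$ is a maximizer of $\ell_a$ over $\Theta$. All optimizers below are global and are taken to be measurable.

Define $\hat\Lambda(\theta,\nu)=\log\{n^{-1}\sum_{i=1}^n\exp(\nu^{\T}g_i)\}$ and $\hat s(\theta,\nu)=-\nu^{\T}\bar g$. Then $F_n=\log\{e^{\hat\Lambda}+e^{a(\hat s-\kappa)}\}$. Let
\begin{equation}\label{tau}
\hat J(\theta)=\hat s(\theta,\hat\nu),\qquad
\hat\tau(\theta)=a\exp\big[a\{\hat J(\theta)-\kappa\}-\hat\Lambda(\theta,\hat\nu)\big].
\end{equation}
The first-order condition for $\hat\nu$ and the minimum value are
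\begin{equation}\label{foc}
\partial_\nu\hat\Lambda(\theta,\hat\nu)=\hat\tau\bar g,\qquad
\ell_a(\theta)=\hat\Lambda(\theta,\hat\nu)+\log(1+\hat\tau/a).
\end{equation}
Thus the tilted mean of the real observations is $\hat\tau\bar g$, and $\hat\tau$ is the fraction of the misfit left to the pseudo-observation.

\begin{theorem}\label{th1}
For every data set, every $r$ and $\theta$, and $1\le a<n$, we have $0<\hat\tau\le1$ and $0\le\hat J\le\kappa$, with $\hat J>0$ if $\bar g\ne0$. Moreover,
\[
0\le\ell_a(\theta)-\inf\{\hat\Lambda(\theta,\nu):\hat s(\theta,\nu)\le\kappa\}\le\frac{1+\kappa+\log a}{a}.
\]
\end{theorem}

The unadjusted ET likelihood is the same infimum without the constraint. Theorem \ref{th1} therefore says that the conventional adjustment imposes one linear constraint on the multiplier, up to an error $O(\log\log n/\log n)$ that depends on neither the data nor the dimension.

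\subsection{The pseudo-true value}

\noindent In Sections 2.2--2.5, $P$, $p$ and $r$ are fixed. Unless stated otherwise, $a=\log(n)/\kappa$ for a fixed $\kappa>0$. Let
\[
\Lambda(\theta,\nu)=\log Ee^{\nu^{\T}g(X;\theta)},\quad s(\theta,\nu)=-\nu^{\T}\mu(\theta),\quad
\Sigma(\theta)={\rm var}\{g(X;\theta)\}.
\]
The population ET criterion is $I(\theta)=-\inf_\nu\Lambda(\theta,\nu)$, and its minimizer $\theta^*$ is the ET pseudo-true value. The population CU criterion is $\Delta(\theta)=\mu^{\T}\Sigma^{-1}\mu$. Let $\cO$ be the set of points of $\Theta\times\R^r$ having a relative neighborhood $U$ with $E\sup_Ue^{\nu^{\T}g(X;\theta)}<\infty$.

\begin{assumption}\label{as1}
$\Theta$ is compact. For every $\theta\in\Theta$, $(\theta,0)\in\cO$ and $\Sigma(\theta)$ is positive definite.
\end{assumption}

Under Assumption \ref{as1}, $\Lambda(\theta,\cdot)$ is lower semicontinuous and strictly convex where finite, and $\Lambda+s\to\infty$ as $\|\nu\|\to\infty$. Hence $\Lambda(\theta,\cdot)$ has a unique minimizer $\nu_\kappa(\theta)$ on $\{\nu:s(\theta,\nu)\le\kappa\}$. We define the capped criterion
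\[
H_\kappa(\theta)=-\Lambda\{\theta,\nu_\kappa(\theta)\}.
\]

\begin{assumption}\label{as2}
$(\theta,\nu_\kappa(\theta))\in\cO$ for every $\theta\in\Theta$.
\end{assumption}

These are exponential moment conditions of the kind used by Schennach (2007). The conditions involving $\cO$ are automatic if $\sup_\theta\|g(X;\theta)\|$ is bounded or sub-Gaussian.

Let $J(\theta)$ be the value of $s$ at the unconstrained minimizer of $\Lambda(\theta,\cdot)$, with $J(\theta)=\infty$ if there is none. When that minimizer lies in $\cO$, the corresponding tilt $Q_\theta$ of $P$ satisfies the moment condition, and
\[
I(\theta)={\rm KL}(Q_\theta\|P),\qquad J(\theta)={\rm KL}(Q_\theta\|P)+{\rm KL}(P\|Q_\theta).
\]
So $J$ is a Jeffreys divergence, and $J-I$ is the population ETEL criterion. In all cases $s\{\theta,\nu_\kappa(\theta)\}=\min\{J(\theta),\kappa\}$. The Lagrange condition is
\begin{equation}\label{kkt}
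\partial_\nu\Lambda\{\theta,\nu_\kappa(\theta)\}=\tau_\kappa(\theta)\mu(\theta),
\end{equation}
where $\tau_\kappa(\theta)=0$ if $J(\theta)\le\kappa$ and $\tau_\kappa(\theta)>0$ otherwise.

\begin{theorem}\label{th2}
Under Assumptions \ref{as1} and \ref{as2}, almost surely and uniformly on $\Theta$,
\[
\hat\nu\to\nu_\kappa,\qquad \hat J\to\min(J,\kappa),\qquad\hat\tau\to\tau_\kappa,\qquad\ell_a\to-H_\kappa,
\]
and the limits are continuous. If $H_\kappa$ has a unique minimizer $\theta_\kappa$, then $\hat\theta\to\theta_\kappa$ almost surely.
\end{theorem}

Write $J_*=J(\theta_\kappa)$. We have $H_\kappa\le I$, with equality exactly where $J\le\kappa$. Hence $J_*\le\kappa$ implies $\theta_\kappa=\theta^*$, and $J(\theta^*)>\kappa$ implies $J_*>\kappa$. Section 3 shows that the two pseudo-true values can then differ.

\subsection{Asymptotic properties of the adjusted estimator}

\noindent Let $\eta=(\theta,\nu)$, $\eta_0=(\theta_\kappa,\nu_\kappa(\theta_\kappa))$ and $\tau_0=\tau_\kappa(\theta_\kappa)$.

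\begin{assumption}\label{as3}
$H_\kappa$ has a unique minimizer $\theta_\kappa$, which is interior to $\Theta$. On a neighborhood $U$ of $\eta_0$, $g$ is twice continuously differentiable in $\theta$, and $g$ and its first two derivatives are bounded in norm by some $f(X)\ge1$ with $E[f^2(X)\{1+\sup_Ue^{2\nu^{\T}g(X;\theta)}\}]<\infty$.
\end{assumption}

Put $u=\nabla s(\eta_0)$ and $A=\nabla^2\Lambda(\eta_0)+\tau_0\nabla^2s(\eta_0)$, partitioned according to $(\theta,\nu)$. The block $A_{\nu\nu}$ is a tilted covariance matrix and is positive definite. Define
\begin{equation}\label{Bdv}
B=A_{\theta\nu}A_{\nu\nu}^{-1}A_{\nu\theta}-A_{\theta\theta},\qquad
d=u_\theta-A_{\theta\nu}A_{\nu\nu}^{-1}u_\nu,\qquad
v=u_\nu^{\T}A_{\nu\nu}^{-1}u_\nu .
\end{equation}
If $J_*\ge\kappa$, then $u_\nu=-\mu(\theta_\kappa)\neq0$ and $v>0$.

\begin{assumption}\label{as4}
$B$ is positive definite. If $J_*\ge\kappa$, so is $B-dd^{\T}/v$.
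\end{assumption}

Assumption \ref{as4} says that the minimum of $H_\kappa$ is nondegenerate. Indeed, implicit differentiation shows that its Hessian at $\theta_\kappa$ is $B$ if $J_*<\kappa$ and $B-dd^{\T}/v$ if $J_*>\kappa$. Set $b=B^{-1}d$ and $c=v-d^{\T}B^{-1}d$, so that $c>0$ when $J_*\ge\kappa$. When $J_*\le\kappa$,
\[
b=\{\nabla^2I(\theta^*)\}^{-1}\nabla J(\theta^*),
\]
which vanishes only if $\theta^*$ is also stationary for the ETEL criterion. Finally, let $(Z,Z_0)$ be the centered Gaussian limit of $\sqrt n\,\{\nabla(\hat\Lambda-\Lambda)+\tau_0\nabla(\hat s-s),\ \hat s-s\}$ at $\eta_0$.

\begin{theorem}\label{th3}
{\rm (}Bias and asymptotic normality{\rm )} Under Assumptions \ref{as1}--\ref{as4}, define
\[
t_n=\begin{cases}
\kappa^{-1}e^{I(\theta^*)}\,n^{J_*/\kappa-1}\log n,&J_*<\kappa,\\[1mm]
2\kappa\log\log n/(c\log n),&J_*=\kappa,\\[1mm]
\kappa\log\log n/(c\log n),&J_*>\kappa.
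\end{cases}
\]
There is a nonrandom sequence $\theta_n=\theta_\kappa+t_n\{b+o(1)\}$ such that $\sqrt n(\hat\theta-\theta_n)$ converges in distribution to the $\theta$-block of $-A^{-1}(Z+uT)$. Here $T=0$ if $J_*<\kappa$, and $T=(Z_0-u^{\T}A^{-1}Z)/c$ if $J_*\ge\kappa$.
\end{theorem}

For $J_*<\kappa$ this is the usual sandwich limit of the ET estimator. Take the conventional level and suppose $b\ne0$. Theorem \ref{th3} shows that $\hat\theta$ is root-$n$ consistent for its limit if and only if $J_*<1$. For $1\le J_*\le2$ it is consistent for $\theta^*$, but any confidence region of diameter $O_p(n^{-1/2})$ containing $\hat\theta$ has coverage tending to zero. For $J_*>2$ it approaches $\theta_\kappa$, and does so only logarithmically. In fixed dimension a smaller level removes these effects.

\begin{corollary}\label{co1}
Let $1\le a=o(\log n)$. Suppose that $\Lambda(\theta,\cdot)$ has a minimizer for each $\theta$ and that Assumptions \ref{as1}--\ref{as4} hold with $\kappa=\infty$. Then $\sqrt n(\hat\theta-\theta^*)$ converges in distribution to the $\theta$-block of $-A^{-1}Z$.
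\end{corollary}

\subsection{Selection consistency}

\noindent Let $p_\gamma$ be the SCAD penalty of Fan and Li (2001) with shape constant $3.7$. Let $\hat\theta_\gamma$ maximize the adjusted PET likelihood $\ell_a(\theta)-\sum_{j=1}^pp_\gamma(|\theta_j|)$ over $\Theta$. Denote the supports of $\hat\theta_\gamma$ and $\theta_\kappa$ by $\hat\cS_\gamma$ and $\cS$. Tang et al.\ (2016) choose $\gamma$ by an aBIC criterion and leave its consistency open. Computed from $\ell_a$, that criterion is
\[
{\rm aBIC}(\gamma)=-2\ell_a(\hat\theta_\gamma)+C_n|\hat\cS_\gamma|\log(n)/n .
\]
We allow $1\le C_n=o(\log n)$, which includes their choice. Let $\hat\gamma$ minimize aBIC over a finite grid that contains $n^{-1/4}$ and some value in $[0,n^{-1/2}]$.

\begin{theorem}\label{th4}
Suppose that Assumptions \ref{as1}--\ref{as4} hold.

{\rm (i)} If $\gamma\to0$ and $\gamma/(t_n+n^{-1/2})\to\infty$, then $\Pr(\hat\cS_\gamma=\cS)\to1$.

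{\rm (ii)} If $J_*<\kappa/2$, then $\Pr(\hat\cS_{\hat\gamma}=\cS)\to1$.

{\rm (iii)} If $J_*\ge\kappa/2$ and $b_{\cS^c}\ne0$, then $\Pr(\hat\cS_{\hat\gamma}=\cS)\to0$. Also $\Pr(\hat\cS_\gamma=\cS)\to0$ whenever $\gamma=o(t_n)$.
\end{theorem}

Thus a large enough penalty still recovers the support of $\theta_\kappa$. From divergence $\kappa/2$ onward, however, aBIC treats the bias as signal and does not choose such a penalty.

\subsection{Adjusted EL and adjusted ETEL}

\noindent The adjusted EL estimator minimizes
\[
R_a(\theta)=\max_\lambda\frac1n\sum_{i=1}^{n+1}\log(1+\lambda^{\T}g_i),
\]
where $\lambda$ must make every $1+\lambda^{\T}g_i$ positive. The adjusted ETEL is $\prod_{i=1}^{n+1}w_i(\theta)$, with probabilities $w_i\propto\exp(\hat\nu^{\T}g_i)$. Its maximizer $\tilde\theta$ also maximizes
\begin{equation}\label{etel}
\tilde\ell_a(\theta)=\frac1{n+1}\sum_{i=1}^{n+1}\log(nw_i)=-\frac{n-a}{n+1}\hat J(\theta)-\ell_a(\theta).
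\end{equation}

\begin{theorem}\label{th5}
Suppose that Assumption \ref{as1} holds and $\mu(\theta)\ne0$ on $\Theta$.

{\rm (i)} If $(\theta,-\kappa\Sigma^{-1}\mu/\Delta)\in\cO$ for every $\theta$, then almost surely and uniformly on $\Theta$,
\[
a^2\{\log(1+1/a)-R_a(\theta)\}\to1/\{2\Delta(\theta)\}.
\]
Hence every limit point of the adjusted EL estimator minimizes $\Delta$.

{\rm (ii)} Under Assumption \ref{as2}, $\tilde\ell_a\to-K_\kappa$ almost surely and uniformly, where $K_\kappa=\min(J,\kappa)-H_\kappa$ is continuous and positive. In particular, if $J\ge\kappa$ on $\Theta$, every limit point of $\tilde\theta$ is a maximizer of $H_\kappa$.
\end{theorem}

Part (i) has no threshold. It applies to any fixed misspecification, however small, when $g$ is bounded or has a sub-Gaussian envelope. Part (ii) shows that on $\{J\ge\kappa\}$ the limits of adjusted ET and adjusted ETEL rank parameters in exactly opposite orders. On an unbounded parameter space this reversal also matters for arbitrarily small misspecification.

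\begin{corollary}\label{co2}
Let $g(x;\theta)=g_0(x)-h(\theta)$ for $\theta\in\R^p$, where $h$ is continuous and unbounded and $Eg_0(X)\notin h(\R^p)$. Suppose that Assumptions \ref{as1} and \ref{as2} hold on every compact set. Let $\pi$ be a proper prior with full support. Then, almost surely, the posterior proportional to $\prod_{i=1}^{n+1}w_i(\theta)\,\pi(d\theta)$ gives every compact set a probability tending to zero.
\end{corollary}

\subsection{Growing dimension}

\noindent Now let $P$, $g$, $\Theta$, $p$ and $r$ depend on $n$. We allow any level $1\le a\le\sqrt n$, so $\kappa$ may also vary. Define
\[
z(X;\theta)=\Sigma^{-1/2}\{g(X;\theta)-\mu\},\qquad\omega(\theta)=\Sigma^{-1/2}\mu,\qquad y(X;\theta)=\omega^{\T}z/\|\omega\|.
\]
Then $\Delta=\|\omega\|^2$. Let $\Delta_*=\min_\Theta\Delta$.

\begin{assumption}\label{as5}
For a constant $C$: (i) $E\exp\{|\alpha^{\T}z(X;\theta)|/C\}\le2$ for all $\theta$ and all unit vectors $\alpha$; (ii) $\Theta$ is compact with diameter at most $n^C$, $\omega$ is $n^C$-Lipschitz, and $z(X;\cdot)$ is $L(X)$-Lipschitz with $EL(X)\le n^C$; (iii) $r=o(n)$ and $p\le n^{1/4}$.
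\end{assumption}

\begin{assumption}\label{as6}
(i) $\Delta_*/(1+\kappa^2)\to\infty$; (ii) $\max_{i\le n}\sup_\theta|y(X_i;\theta)|/\sqrt{\Delta(\theta)}=o_p(a)$.
\end{assumption}

At the conventional level, Assumption \ref{as6}(i) asks only that the total misfit diverge, at any rate. This happens, for instance, when a growing number of uncorrelated moments each miss by a fixed fraction of a standard deviation. Assumption \ref{as6}(ii) follows from Assumption \ref{as5} if $\kappa^2p^2=o(\Delta_*)$, by (\ref{ymax}) in the Appendix. It is therefore redundant for bounded $p$.

\begin{theorem}\label{th6}
Let $s_n=\log(n/a)/(a+1)$. Under Assumptions \ref{as5} and \ref{as6}, there are constants $\ell^0_n$ and $\tilde\ell^0_n$, depending only on $n$ and $a$, such that uniformly on $\Theta$,
\[
\ell_a(\theta)=\ell_n^0+\frac a{a+1}\,\frac{s_n^2}{2\Delta(\theta)}\{1+o_p(1)\},\qquad
\tilde\ell_a(\theta)=\tilde\ell_n^0-\frac{s_n^2}{2\Delta(\theta)}\{1+o_p(1)\}.
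\]
Consequently $\Delta(\hat\theta)/\min_\Theta\Delta\to1$ and $\Delta(\tilde\theta)/\max_\Theta\Delta\to1$ in probability.
\end{theorem}

To leading order, the adjusted ET likelihood now depends on $P$ only through the mean and covariance of $g$. If $\Delta_*/(p\log n)^2\to\infty$, this holds for every level $1\le a\le\sqrt n$, so the remedy of Corollary \ref{co1} no longer works.

\section{An example}

\noindent We consider the simplest covariance structure model. The calculations are exact, and no simulation is involved. Let $Y\sim N(0,D)$ with $D={\rm diag}(\sigma_1,\ldots,\sigma_m)$, where $m$ is even, half of the variances $\sigma_j$ equal $1$, and half equal $4$. We fit
\[
g(Y;\theta)={\rm vech}(YY^{\T}-\theta I_m),\qquad\Theta=[1,4],\qquad\kappa=2.
\]
Write $\nu^{\T}g=Y^{\T}NY-\theta\,{\rm tr}N$ with $N$ symmetric. Both $\cO$ and the domain of $\Lambda$ are described by positive definiteness of $S^{-1}=D^{-1}-2N$, and the tilted law is $N(0,S)$. Thus Assumptions \ref{as1} and \ref{as2} hold. The uncapped tilt has $S=\theta I_m$, and
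\[
I=\frac12\sum_j\Big(\frac\theta{\sigma_j}-1-\log\frac\theta{\sigma_j}\Big),\quad
J=\frac m4\Big(\frac{5\theta}4+\frac5\theta-4\Big),\quad
\Delta=\frac12\sum_j\Big(\frac\theta{\sigma_j}-1\Big)^2.
\]
For every $m$, the ET, ETEL and CU pseudo-true values are $8/5$, $5/2$ and $20/17$. Also $J(\theta^*)=9m/32$.

By (\ref{kkt}), the capped tilt has $S=\tau D+(1-\tau)\theta I_m$ with $\tau=\tau_\kappa(\theta)$, and $\tau<1$ by strict convexity of $\Lambda$. For any $\tau\in[0,1)$, let $\rho_1=\tau+(1-\tau)\theta$ and $\rho_2=\tau+(1-\tau)\theta/4$ be the eigenvalues of $SD^{-1}$. Jensen's inequality gives $-\Lambda\le{\rm KL}\{N(0,S)\|P\}+\tau s$, with equality at $(\nu_\kappa,\tau_\kappa)$. Since $3\tau=4\rho_2-\rho_1$, we obtain
\[
H_\kappa(\theta)=\min_{0\le\tau<1}\Psi(\rho_1,\rho_2),\qquad
\Psi=\frac m4\sum_{k=1}^2(\rho_k-1-\log\rho_k)+\frac23(4\rho_2-\rho_1).
\]
The function $\Psi$ has a positive definite Hessian, and $\theta=4(\rho_1-\rho_2)/(3+\rho_1-4\rho_2)$ is linear-fractional. Hence $H_\kappa$ is strictly quasi-convex. A stationary point of $\Psi$ satisfies $1/\rho_1=1-8/(3m)$ and $1/\rho_2=1+32/(3m)$. It exists and has $\tau>0$ exactly when $m\ge8$. Otherwise the minimum has $\tau=0$. Therefore
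\[
\theta_\kappa=\frac85\quad(m\le6),\qquad\theta_\kappa=\frac{20m}{17m-32}\quad(m\ge8).
\]
At the minimum $\rho_1,\rho_2<2$, which gives Assumption \ref{as3}. Assumption \ref{as4} follows from the positive definite Hessian of $\Psi$, since $(\theta,\tau)\mapsto(\rho_1,\rho_2)$ is a local diffeomorphism. For $m\le6$ we find $b=-9/10$ and
\[
t_nb=-\tfrac9{20}(5/4)^{m/2}\,n^{9m/64-1}\log n .
\]
If $m\to\infty$ with $m=o(\sqrt n)$, Theorem \ref{th6} applies. Indeed $p=1$, $\Delta_*=9m/68$, and each $\alpha^{\T}z$ is a standardized Gaussian quadratic form, so these variables are uniformly sub-exponential. Table 1 collects the conclusions.

\begin{center}
Table 1. The adjusted ET estimator when $\theta^*=8/5$\\[2mm]
\begin{tabular}{cccc}\hline\hline
$m$&$J(\theta^*)$&Limit of $\hat\theta$&Order of $\hat\theta-\theta^*$\\\hline
2&$9/16$&$8/5$&$n^{-1/2}$\\
4&$9/8$&$8/5$&$n^{-7/16}\log n$\\
6&$27/16$&$8/5$&$n^{-5/32}\log n$\\
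8&$9/4$&$20/13$&$1$\\
10&$45/16$&$100/69$&$1$\\
$m\to\infty$, $m=o(\sqrt n)$&$\infty$&$20/17$&$1$\\\hline
\end{tabular}
\end{center}

For fixed $m\ge8$ we have $\Delta(\theta)>2(\theta-1)$, which is the condition of Theorem \ref{th5}(i), and $J\ge m/4\ge2$. So adjusted EL converges to $20/17$, and every limit point of adjusted ETEL is an endpoint of $\Theta$. By contrast, Corollary \ref{co1} shows that adjusted ET with $a=1$ is root-$n$ consistent for $8/5$ for every fixed $m$.

\section{Discussion}

\noindent The level $\log(n)/2$ was proposed for correctly specified EL, where it has no first-order effect. For misspecified ET it is exactly of the critical order, and its constant determines both thresholds. The quantities $\hat J(\hat\theta)$ and $\hat\tau(\hat\theta)$ are by-products of the fit. By Theorem \ref{th2} they consistently estimate $\min(J_*,2)$ and $\tau_0$, so they indicate which regime applies. If $g$ itself is Gaussian, then $J=2I=\Delta$ and $b=0$, so experiments with Gaussian means would not reveal the bias.

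The limit laws and selection results are proved for fixed dimension. In growing dimension we have identified the criterion and what its optimizers achieve when the misfit diverges, but not a limit distribution. Growing dimension with bounded misfit, and estimating functions without exponential moments, are covered only by Theorem \ref{th1}.

\section*{Appendix: Proofs of Theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent{\bf Proof of Theorem \ref{th1}}. We suppress $\theta$. By convexity and (\ref{foc}),
\[
0\le\hat\nu^{\T}\{\partial_\nu\hat\Lambda(\hat\nu)-\partial_\nu\hat\Lambda(0)\}=(1-\hat\tau)\hat J.
\]
Equality holds only if $\hat\nu^{\T}g_i$ is constant over $i\le n$, and then $\partial_\nu\hat\Lambda(\hat\nu)=\bar g$. Jensen's inequality gives $\hat\Lambda\ge-\hat s$.

If $\hat J\le0$, then $\hat\tau\le a/n<1$ by (\ref{tau}). The display forces $\hat J=0$, and the equality case gives $\bar g=\hat\tau\bar g$, so $\bar g=0$. If $\hat J>0$, then $\hat\tau\le1$. Convexity also gives $\hat\Lambda(\hat\nu)\le\hat\nu^{\T}\partial_\nu\hat\Lambda(\hat\nu)=-\hat\tau\hat J<0$. Hence $e^{a(\hat J-\kappa)}=\hat\tau e^{\hat\Lambda(\hat\nu)}/a\le1$ and $\hat J\le\kappa$. Since $\ell_a\ge\hat\Lambda(\hat\nu)$, the lower bound follows.

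For the upper bound, take any $\nu$ with $\hat s(\nu)\le\kappa$, so that $\hat\Lambda(\nu)\ge-\kappa$. Let $\delta=(\kappa+\log a)/(a+1)$. Then $\delta\le\kappa$ because $a<n$. At $\nu'=(1-\delta/\kappa)\nu$, convexity gives $\hat\Lambda(\nu')\le\hat\Lambda(\nu)+\delta$. Also
\[
a\{\hat s(\nu')-\kappa\}\le-a\delta=\delta-\kappa-\log a\le\hat\Lambda(\nu)+\delta-\log a.
\]
Thus $\ell_a\le F_n(\nu')\le\hat\Lambda(\nu)+\delta+\log(1+1/a)$, which proves the claim. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th2}}. By the uniform strong law, almost surely $\hat\Lambda\to\Lambda$ uniformly on each compact subset of $\cO$, and the sample moments of $g$ converge uniformly on $\Theta$. We work on this event. Let $\vartheta_n\to\theta$ in $\Theta$.

Take a small closed ball $\mathcal B$ centered at $\nu_\kappa=\nu_\kappa(\theta)$ with $\{\theta\}\times\mathcal B\subset\cO$. By uniqueness of $\nu_\kappa$,
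\[
\beta=\min\{\Lambda(\theta,\nu):\nu\in\partial\mathcal B,\ s(\theta,\nu)\le\kappa\}>\Lambda(\theta,\nu_\kappa).
\]
Suppose $\nu_n\in\partial\mathcal B$ converges to $\nu$ along a subsequence. If $s(\theta,\nu)>\kappa$, then $F_n(\vartheta_n,\nu_n)\to\infty$ along it. Otherwise its lower limit is at least $\beta$. Hence $\liminf_n\min_{\partial\mathcal B}F_n(\vartheta_n,\cdot)\ge\beta$.

For small $\epsilon>0$, the point $\nu'=(1-\epsilon)\nu_\kappa$ is interior to $\mathcal B$ and has $s(\theta,\nu')<\kappa$, so $F_n(\vartheta_n,\nu')\to\Lambda(\theta,\nu')<\beta$. As $F_n$ is convex in $\nu$, eventually $\hat\nu(\vartheta_n)\in\mathcal B$. Thus $\hat\nu(\vartheta_n)\to\nu_\kappa(\theta)$ and $\hat J(\vartheta_n)\to\min\{J(\theta),\kappa\}$. By (\ref{foc}) and $\hat\tau\le1$, also $\ell_a(\vartheta_n)\to-H_\kappa(\theta)$.

From (\ref{tau}) we obtain
\begin{equation}\label{small}
a\hat\tau(\vartheta_n)\to0\qquad\text{if }J(\theta)<\kappa.
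\end{equation}
If $J(\theta)\ge\kappa$, then $\mu(\theta)\ne0$. Gradients of convex functions converging to a differentiable limit converge locally uniformly, so (\ref{foc}) and (\ref{kkt}) give $\hat\tau(\vartheta_n)\to\tau_\kappa(\theta)$.

All these limits hold for every convergent sequence $\vartheta_n$, and along every subsequence of sample sizes. On a compact set this implies uniform convergence to continuous limits. Consistency of $\hat\theta$ follows. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th3}}. Let $\hat\eta=(\hat\theta,\hat\nu(\hat\theta))$ and $\hat\tau=\hat\tau(\hat\theta)$. By Theorem \ref{th2}, $(\hat\eta,\hat\tau)\to(\eta_0,\tau_0)$. By Assumption \ref{as3}, $\hat\Lambda$, $\hat s$ and their first two derivatives converge almost surely, uniformly near $\eta_0$. Put
\[
\hat G(\eta,\tau)=\nabla\hat\Lambda(\eta)+\tau\nabla\hat s(\eta),\qquad G(\eta,\tau)=\nabla\Lambda(\eta)+\tau\nabla s(\eta).
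\]
Eventually $\partial^2_\nu F_n$ is positive definite near $\eta_0$ and $\hat\theta$ is interior. The envelope theorem then gives $\nabla F_n(\hat\eta)=0$. Together with (\ref{tau}), this reads
\begin{equation}\label{sys}
\hat G(\hat\eta,\hat\tau)=0,\qquad\log(\hat\tau/a)=a\{\hat s(\hat\eta)-\kappa\}-\hat\Lambda(\hat\eta).
\end{equation}
In the limit, $G(\eta_0,\tau_0)=0$.

\emph{Step 1: the center.} The matrix $A$ is nonsingular because $A_{\nu\nu}$ and $B$ are. By block inversion, the $\theta$-block of $-A^{-1}u$ is $b$, and $u^{\T}A^{-1}u=c$. The implicit function theorem gives a $C^1$ curve $\eta(\tau)=(\theta(\tau),\nu(\tau))$ through $\eta(\tau_0)=\eta_0$, with $G\{\eta(\tau),\tau\}=0$ and
\[
\theta'(\tau_0)=b,\qquad\frac{d}{d\tau}s\{\eta(\tau)\}\Big|_{\tau=\tau_0}=-c .
\]
For $\tau>0$ near $\tau_0$, define
\[
\phi_n(\tau)=\log(\tau/a)-a[s\{\eta(\tau)\}-\kappa]+\Lambda\{\eta(\tau)\}.
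\]
Fix $x>0$. There are three cases.
\begin{itemize}
\item If $J_*<\kappa$, then $\tau_0=0$, $t_n=a\exp\{a(J_*-\kappa)-\Lambda(\eta_0)\}$ and $at_n\to0$. Hence $\phi_n(xt_n)\to\log x$.
\item If $J_*=\kappa$, then $\tau_0=0$, $s(\eta_0)=\kappa$ and $t_n\sim2\log a/(ca)$. Hence $\phi_n(xt_n)/\log a\to2(x-1)$.
\item If $J_*>\kappa$, then $\tau_0>0$, $s(\eta_0)=\kappa$ and $t_n\sim\log a/(ca)$. Hence $\phi_n(\tau_0+xt_n)/\log a\to x-1$.
\end{itemize}
Each limit changes sign at $x=1$. So $\phi_n$ has a root $\tau_n=\tau_0+t_n\{1+o(1)\}$. Set $\eta_n=\eta(\tau_n)$ and $\theta_n=\theta(\tau_n)=\theta_\kappa+t_n\{b+o(1)\}$.

\emph{Step 2: the fluctuation.} Let $k(X;\eta)$ be $e^{\nu^{\T}g}$, $\nu^{\T}g$, or the gradient of either. By dominated convergence, $k(X;\eta_n)\to k(X;\eta_0)$ in $L^2$. The centered sample means at $\eta_n$ and $\eta_0$ therefore differ by $o_p(n^{-1/2})$. By the central limit theorem and the delta method,
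\[
(Z_n,Z_{0n})=\sqrt n\,\{\hat G(\eta_n,\tau_n),\ (\hat s-s)(\eta_n)\}
\]
converges in distribution to $(Z,Z_0)$, and $(\hat\Lambda-\Lambda)(\eta_n)=O_p(n^{-1/2})$.

Write $D_n=\sqrt n(\hat\eta-\eta_n)$ and $T_n=\sqrt n(\hat\tau-\tau_n)$. Expanding the first equation of (\ref{sys}) gives
\begin{equation}\label{lin}
0=Z_n+\{A+o_p(1)\}D_n+\{u+o_p(1)\}T_n.
\end{equation}
Subtract $\phi_n(\tau_n)=0$ from the second equation and multiply by $\sqrt n/a$. For some $\tilde\tau$ between $\hat\tau$ and $\tau_n$,
\[
T_n/(a\tilde\tau)=Z_{0n}+\{u+o_p(1)\}^{\T}D_n+o_p(1).
\]
Eliminating $D_n$ yields
\[
\{(a\tilde\tau)^{-1}+c+o_p(1)\}T_n=Z_{0n}-u^{\T}A^{-1}Z_n+o_p(1).
\]
If $J_*<\kappa$, then $a\tilde\tau\to0$ by (\ref{small}) and Step 1, so $T_n=o_p(1)$. If $J_*\ge\kappa$, then $c>0$ gives $T_n=O_p(1)$. Since $a\tau_n\to\infty$, it follows that $a\tilde\tau\to\infty$ in probability, and $T_n=(Z_{0n}-u^{\T}A^{-1}Z_n)/c+o_p(1)$. In both cases (\ref{lin}) completes the proof. \hfill$\square$

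\bigskip
\noindent{\bf Proof of Corollary \ref{co1}}. Now $n^{-1}e^{a\hat s}=n^{-1+o(1)}$ uniformly for bounded $\nu$, so $F_n\to\Lambda$ uniformly on compact subsets of $\cO$. The convexity argument for Theorem \ref{th2}, with no constraint, gives $\hat\eta\to\eta_0$. Then $\hat\tau=n^{-1+o(1)}$ by (\ref{tau}). Apply (\ref{lin}) with $(\eta_n,\tau_n)=(\eta_0,0)$ and $T_n=o_p(1)$. \hfill$\square$

\begin{lemma}\label{le1}
Under Assumptions \ref{as1}--\ref{as4} there are constants $0<c_1<c_2$ with the following property. Almost surely, there is a ball about $\theta_\kappa$ on which, for all large $n$, $\ell_a$ is twice continuously differentiable and the eigenvalues of $-\nabla^2\ell_a$ lie in $[c_1,c_2]$.
\end{lemma}

\noindent{\bf Proof}. By the implicit function theorem, near $\theta_\kappa$ the matrix $\nabla^2\ell_a$ exists, is continuous, and equals the Schur complement of the $\nu\nu$-block of $\nabla^2F_n$. Let $\vartheta_n\to\theta_\kappa$. At $(\vartheta_n,\hat\nu(\vartheta_n))$, differentiation gives $\nabla^2F_n=A_n+\beta_nu_nu_n^{\T}$, where
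\[
A_n=\frac{\nabla^2\hat\Lambda+\hat\tau\nabla^2\hat s}{1+\hat\tau/a}\to A,\qquad
u_n=\nabla\hat s-\frac{\nabla\hat\Lambda}a\to u,\qquad
\beta_n=\frac{a\hat\tau}{(1+\hat\tau/a)^2}.
\]
Form $B_n,d_n,v_n$ from $(A_n,u_n)$ as in (\ref{Bdv}). Minimizing the quadratic form of $\nabla^2F_n$ over its $\nu$-block gives
\[
-\nabla^2\ell_a(\vartheta_n)=B_n-\frac{\beta_n}{1+\beta_nv_n}\,d_nd_n^{\T}.
\]
If $J_*<\kappa$, then $\beta_n\to0$ by (\ref{small}) and this matrix tends to $B$. Otherwise it lies between $B_n-d_nd_n^{\T}/v_n$ and $B_n$, whose limits are positive definite. Choose $c_1,c_2$ so that $(c_1,c_2)$ contains the eigenvalues of these limits. The argument applies to every such $\vartheta_n$ and every subsequence, so the bounds hold on a ball. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th4}}. The SCAD penalty is $\gamma$-Lipschitz, is constant on $[3.7\gamma,\infty)$, and satisfies $\gamma\min(t,\gamma)\le p_\gamma(t)\le2.35\gamma^2$. Let $\hat\theta^o$ maximize $\ell_a$ subject to $\theta_{\cS^c}=0$. By Theorem \ref{th2}, $\hat\theta^o\to\theta_\kappa$, and $\hat\theta_\gamma\to\theta_\kappa$ whenever $\gamma\to0$. Put $\epsilon_n=t_n+n^{-1/2}$. By Lemma \ref{le1} and Theorem \ref{th3},
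\begin{equation}\label{gap}
\frac{c_1}2\|\hat\theta-\hat\theta^o\|^2\le\ell_a(\hat\theta)-\ell_a(\hat\theta^o)\le\ell_a(\hat\theta)-\ell_a(\theta_\kappa)=O_p(\epsilon_n^2).
\end{equation}
Hence $\delta_n=\|\nabla\ell_a(\hat\theta^o)\|=O_p(\epsilon_n)$.

(i) Write $\theta=\hat\theta_\gamma$. Eventually the penalties of $\theta$ and $\hat\theta^o$ agree on $\cS$, and $\nabla\ell_a(\hat\theta^o)$ vanishes on $\cS$. Comparing the two penalized likelihoods gives
\[
0\le\sum_{j\notin\cS}\Big\{\delta_n|\theta_j|-\frac{c_1}2\theta_j^2-\gamma\min(|\theta_j|,\gamma)\Big\}-\frac{c_1}2\|\theta_\cS-\hat\theta^o_\cS\|^2 .
\]
With probability tending to one, $\delta_n<\gamma$ and $\delta_n^2/(2c_1)<\gamma^2$. Each summand is then negative unless $\theta_j=0$. Thus $\hat\theta_\gamma=\hat\theta^o$, whose support is eventually $\cS$.

(ii) We separate underfitted and overfitted supports, as in Wang, Li and Leng (2009). Here $\epsilon_n=O(n^{-1/2})$. By (i), with probability tending to one,
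\[
{\rm aBIC}(n^{-1/4})=-2\ell_a(\hat\theta^o)+C_n|\cS|\log(n)/n,
\]
and this tends to $2H_\kappa(\theta_\kappa)$. Parameters whose support omits an element of $\cS$ are bounded away from $\theta_\kappa$. By Theorem \ref{th2}, their aBIC is eventually larger by a fixed amount. If the support strictly contains $\cS$, then by (\ref{gap}) the aBIC is larger by at least $C_n\log(n)/n-O_p(1/n)$. Both bounds are uniform over the grid.

(iii) Now $\liminf nt_n^2/\log^2n>0$, so $\hat\theta_{\cS^c}/t_n\to b_{\cS^c}\ne0$ in probability. If $\gamma\to0$, optimality of the interior point $\hat\theta_\gamma$ bounds each partial derivative of $\ell_a$ there by $\gamma$ in absolute value. Lemma \ref{le1} gives $\|\hat\theta_\gamma-\hat\theta\|\le\sqrt p\,\gamma/c_1$. This proves the claim for $\gamma=o(t_n)$.

The same bound shows that a grid point $\gamma\le n^{-1/2}$ has ${\rm aBIC}(\gamma)\le-2\ell_a(\hat\theta)+o_p(t_n^2)$. On the other hand, by (\ref{gap}), every $\gamma$ with $\hat\cS_\gamma=\cS$ has
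\[
{\rm aBIC}(\gamma)\ge-2\ell_a(\hat\theta^o)\ge-2\ell_a(\hat\theta)+c_1t_n^2\{\|b_{\cS^c}\|^2+o_p(1)\}.
\]
With probability tending to one, no such $\gamma$ is chosen. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th5}}. (i) Work on the event used for Theorem \ref{th2}. Let $\vartheta_n\to\theta$ and evaluate all sample quantities at $\vartheta_n$. The sample covariance $\hat\Sigma$ tends to $\Sigma(\theta)$, $\hat\Delta=\bar g^{\T}\hat\Sigma^{-1}\bar g$ tends to $\Delta=\Delta(\theta)>0$, and $n^{-1}\sum_{i\le n}\|g_i\|^3$ is bounded. For a feasible $\lambda$, put $t=\lambda^{\T}\bar g\in(-1,1/a)$ and $\xi=\lambda/(1+t)$. The objective defining $R_a$ equals
\begin{equation}\label{el}
\log(1+t)+\frac{\log(1-at)}n+W(\xi),\qquad W(\xi)=\frac1n\sum_{i=1}^n\log\{1+\xi^{\T}(g_i-\bar g)\}.
\end{equation}
The function $W$ is concave, with maximum $W(0)=0$.

First take $\lambda=(1-1/n)\hat\Sigma^{-1}\bar g/(a\hat\Delta)$. Then $-\lambda\log n\to-\kappa\Sigma^{-1}\mu/\Delta$. Since $\cO$ is relatively open, $\hat\Lambda\{\vartheta_n,-\lambda\log n/(1-\epsilon)\}$ is bounded for some $\epsilon>0$. Bounding each exponential by the sum shows that $\min_{i\le n}(1+\lambda^{\T}g_i)\ge\epsilon+o(1)$. Also $1-at=1/n$. Thus $\lambda$ is feasible, and Taylor's formula gives $W(\xi)=-\xi^{\T}\hat\Sigma\xi/2+O(a^{-3})$. Therefore
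\[
R_a\ge\log(1+1/a)-\{1+o(1)\}/(2a^2\Delta).
\]

Next take the maximizing $\lambda$. The middle term of (\ref{el}) is at most $\log(1+a)/n$, and $W\le0$. The lower bound therefore forces $at\to1$. By the Cauchy--Schwarz inequality, $\xi^{\T}\hat\Sigma\xi\ge(\xi^{\T}\bar g)^2/\hat\Delta$. Shrink $\xi$ toward zero to a vector $\xi'$ with
\[
\xi'^{\T}\hat\Sigma\xi'=(\xi^{\T}\bar g)^2/\hat\Delta=\{1+o(1)\}/(a^2\Delta).
\]
By concavity and $\log(1+x)\le x-x^2/2+x^3/3$, we have $W(\xi)\le W(\xi')\le-\{1+o(1)\}/(2a^2\Delta)$. Substitution in (\ref{el}) gives the matching upper bound. Uniformity follows as in Theorem \ref{th2}.

(ii) Convergence and continuity follow from (\ref{etel}) and Theorem \ref{th2}. Since $\mu\ne0$, we have $\nu_\kappa\ne0$. Hence $K_\kappa=\log E\exp\{\nu_\kappa^{\T}(g-\mu)\}>0$ by strict Jensen's inequality. If $J\ge\kappa$ on $\Theta$, then $-K_\kappa=H_\kappa-\kappa$. \hfill$\square$

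\bigskip
\noindent{\bf Proof of Corollary \ref{co2}}. The vector $\nu^\circ=-\kappa\mu/\|\mu\|^2$ has $s=\kappa$. Hence
\[
K_\kappa(\theta)\le\kappa+\Lambda(\theta,\nu^\circ)=\log E\exp[\nu^{\circ\T}\{g_0(X)-Eg_0(X)\}],
\]
which tends to zero as $\|h(\theta)\|\to\infty$. Given a compact set $\mathcal C$, let $\epsilon=\min_{\mathcal C}K_\kappa>0$. Choose a closed ball $\mathcal B$ on which $K_\kappa\le\epsilon/2$. The likelihood is proportional to $\exp\{(n+1)\tilde\ell_a\}$. By Theorem \ref{th5}(ii) on $\mathcal C\cup\mathcal B$, the posterior probability of $\mathcal C$ is eventually at most $e^{-n\epsilon/3}/\pi(\mathcal B)$. Applying this to a sequence of expanding balls $\mathcal C$ proves the result. \hfill$\square$

\begin{lemma}\label{le2}
Let $\psi_\theta(x)=\inf\{\hat\Lambda(\theta,\nu)+x:\hat s(\theta,\nu)=x\}$. Under Assumptions \ref{as5} and \ref{as6}, uniformly in $\theta\in\Theta$ and $0<x\le2\kappa$,
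\[
\psi_\theta(x)=\frac{x^2}{2\Delta(\theta)}\{1+o_p(1)\}.
\]
\end{lemma}

\noindent{\bf Proof}. Write $z_i,y_i$ for the values at $X_i$, and $\bar z,\bar y$ for their means. We abbreviate ``with probability approaching one'' to w.p.a.1. The concentration inequalities used here are in Boucheron, Lugosi and Massart (2013).

\emph{Step 1: uniform estimates.} By Markov's inequality, w.p.a.1 all $L(X_i)$ and $\sup_\theta\|z_i\|$ are bounded by a fixed power of $n$. So there is a nonrandom net $\mathcal N\subset\Theta$ with $\log|\mathcal N|=O(p\log n)$ such that, w.p.a.1, moving any $\theta$ to its nearest net point changes each $z_i$ and $y_i$ by at most $1/n$.

Apply Bernstein's inequality on $\mathcal N$ and on a $1/2$-net of the unit sphere with at most $5^r$ points. Since $r+p\log n=o(n)$, this gives $\sup_\theta\|\bar z\|=o_p(1)$.

Fix $M>0$. The map $t\mapsto\min(t^2,M^2)$ is $2M$-Lipschitz. For fixed $\theta$, consider the largest deviation, over unit vectors $\alpha$, of $n^{-1}\sum_i\min\{(\alpha^{\T}z_i)^2,M^2\}$ from its mean. By symmetrization and contraction, its expectation is at most $8M\sqrt{r/n}$. By the bounded differences inequality, it exceeds its expectation by $\epsilon$ with probability at most $\exp(-2n\epsilon^2/M^4)$. The fourth moments of $\alpha^{\T}z$ are bounded by a constant $C_1$. A union bound over $\mathcal N$ now gives
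\begin{equation}\label{trunc}
\inf_{\theta,\alpha}\frac1n\sum_i\min[\{\alpha^{\T}(z_i-\bar z)\}^2,M^2]\ge1-C_1/M^2-o_p(1).
\end{equation}
Assumption \ref{as5}(i) and another union bound give, for a constant $C_2$,
\begin{equation}\label{ymax}
\max_i\sup_\theta|y_i|\le Y_n=C_2p\log n\qquad\text{w.p.a.1}.
\end{equation}

Let $h=3\kappa/\sqrt{\Delta(\theta)}$ and $h_*=3\kappa/\sqrt{\Delta_*}\to0$. By Assumption \ref{as6}(ii), w.p.a.1 $h|y_i|\le\log(n)/10$ for all $i$ and $\theta$. Then $y_i^2e^{h|y_i|}\le\chi(y_i)$, where
\[
\chi(t)=\min(t^2,Y_n^2)\min(e^{h_*|t|},n^{1/10}).
\]
This function is bounded by $M_n=Y_n^2n^{1/10}$, and its Lipschitz constant is $O(M_n)=o(n)$. Moreover $E\chi(y_i)\le1+o(1)$ uniformly in $\theta$. For each $\epsilon>0$, Bernstein's inequality bounds the probability that its sample mean exceeds $1+\epsilon$ by $\exp(-c_\epsilon n/M_n)$ for large $n$, with $c_\epsilon>0$. Since $p\le n^{1/4}$, we have $p\log n=o(n/M_n)$. Therefore
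\begin{equation}\label{up}
\sup_\theta\frac1n\sum_iy_i^2e^{h|y_i|}\le1+o_p(1).
\end{equation}

\emph{Step 2: the lower bound.} Put $\zeta=\Sigma^{1/2}\nu$ and $\varphi(t)=e^t-1-t$. Then
\[
\hat s=-\zeta^{\T}(\omega+\bar z),\qquad\hat\Lambda+\hat s=\log\Big[1+\frac1n\sum_i\varphi\{\zeta^{\T}(z_i-\bar z)\}\Big].
\]
If $\hat s=x$, then $\|\zeta\|\ge h_0=x/(\sqrt\Delta+\|\bar z\|)$, and $h_0\to0$ uniformly. Taylor's formula and monotonicity on each half-line give $\varphi(t)\ge\frac12e^{-h_0M}\min(t^2,h_0^2M^2)$. By (\ref{trunc}), $\psi_\theta(x)\ge\frac12h_0^2\{1-C_1/M^2-o_p(1)\}$. Since $M$ is arbitrary, the lower bound follows.

\emph{Step 3: the upper bound.} Take $\zeta=-h_1\omega/\|\omega\|$ with $h_1=x/(\sqrt\Delta+\bar y)$. Then $\hat s=x$, and $0<h_1\le h$ w.p.a.1. Using $\log t\le t-1$,
\[
\psi_\theta(x)\le h_1\bar y+\log\Big(\frac1n\sum_ie^{-h_1y_i}\Big)\le\frac1n\sum_i\varphi(-h_1y_i)\le\frac{h_1^2}{2n}\sum_iy_i^2e^{h|y_i|}.
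\]
Now apply (\ref{up}). \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th6}}. All orders are uniform in $\theta$, which we suppress. W.p.a.1, $\bar g=\Sigma^{1/2}(\omega+\bar z)\ne0$, so $0<\hat J\le\kappa$ by Theorem \ref{th1}. Minimizing first on the hyperplanes $\hat s=x$ gives
\[
e^{\ell_a}=\min_x\{e^{\psi(x)-x}+e^{ax}/n\},
\]
with the minimum at $x=\hat J$, and $\hat\Lambda(\hat\nu)=\psi(\hat J)-\hat J$.

The nonnegative convex function $\hat\Lambda+\hat s$ has gradient $(\hat\tau-1)\bar g$ at $\hat\nu$. Hence $\psi(2\hat J)\ge(1-\hat\tau)\hat J$, and Lemma \ref{le2} gives
\begin{equation}\label{tauone}
0\le1-\hat\tau=O_p(\kappa/\Delta)=o_p(1).
\end{equation}
Taking logarithms in (\ref{tau}),
\begin{equation}\label{Jsn}
(a+1)(\hat J-s_n)=\log\hat\tau+\psi(\hat J)=o_p(1).
\end{equation}
Since $(a+1)s_n\ge\log(n)/2$, we have $\hat J-s_n=o_p(1)$ and $\hat J/s_n=1+o_p(1)$. Also $\kappa/4\le s_n\le\kappa$. Let $\delta=s_n^2/(2\Delta)$, which tends to zero. By Lemma \ref{le2}, both $\psi(\hat J)$ and $\psi(s_n)$ equal $\delta\{1+o_p(1)\}$.

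The function $e^{-x}+e^{ax}/n$ is minimized at $x=s_n$, with value $e^{\ell_n^0}$, where $\ell_n^0=\log(1+1/a)-s_n$. Therefore
\[
e^{-\hat J}\{e^{\psi(\hat J)}-1\}\le e^{\ell_a}-e^{\ell_n^0}\le e^{-s_n}\{e^{\psi(s_n)}-1\}.
\]
Dividing by $e^{\ell^0_n}$ gives the first expansion.

For the second, (\ref{foc}), (\ref{etel}) and (\ref{Jsn}) give
\[
\tilde\ell_a=\frac{\log(n/a)+\log\hat\tau+\psi(\hat J)}{n+1}-\psi(\hat J)-\log(1+\hat\tau/a).
\]
By (\ref{tauone}), replacing $\hat\tau$ by $1$ changes this by $O_p\{\kappa/(a\Delta)\}=O_p(\delta/\log n)$. The expansion follows with $\tilde\ell_n^0=\log(n/a)/(n+1)-\log(1+1/a)$. The assertions about $\hat\theta$ and $\tilde\theta$ follow by comparing them with a minimizer and a maximizer of $\Delta$. \hfill$\square$

\section*{References}

\begin{description}
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\sl Concentration Inequalities}. Oxford University Press, Oxford.

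\item Chen, J. and Huang, Y. (2013). Finite-sample properties of the adjusted empirical likelihood. {\sl Journal of Nonparametric Statistics} {\bf 25} 147--159.

\item Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. {\sl Journal of Computational and Graphical Statistics} {\bf 17} 426--443.

\item Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. {\sl Journal of the American Statistical Association} {\bf 113} 1656--1668.

\item Emerson, S. C. and Owen, A. B. (2009). Calibration of the empirical likelihood method for a vector mean. {\sl Electronic Journal of Statistics} {\bf 3} 1161--1192.

\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\sl Journal of the American Statistical Association} {\bf 96} 1348--1360.

\item Ghosh, S. and Chaudhuri, S. (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.

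\item Hansen, L. P., Heaton, J. and Yaron, A. (1996). Finite-sample properties of some alternative GMM estimators. {\sl Journal of Business and Economic Statistics} {\bf 14} 262--280.

\item Imbens, G. W., Spady, R. H. and Johnson, P. (1998). Information theoretic approaches to inference in moment condition models. {\sl Econometrica} {\bf 66} 333--357.

\item Kim, E., MacEachern, S. N. and Peruggia, M. (2023). Regularized exponentially tilted empirical likelihood for Bayesian inference. arXiv:2312.17015.

\item Kitamura, Y. and Stutzer, M. (1997). An information-theoretic alternative to generalized method of moments estimation. {\sl Econometrica} {\bf 65} 861--874.

\item Liu, Y. and Chen, J. (2010). Adjusted empirical likelihood with high-order precision. {\sl Annals of Statistics} {\bf 38} 1341--1362.

\item Lunardon, N. and Adimari, G. (2016). Second-order accurate confidence regions based on members of the generalized power divergence family. {\sl Scandinavian Journal of Statistics} {\bf 43} 213--227.

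\item Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. {\sl Annals of Statistics} {\bf 35} 634--672.

\item Tang, N.-S., Yan, X.-D. and Zhao, P.-Y. (2016). Exponentially tilted likelihood inference on growing dimensional unconditional moment models. arXiv:1612.08246.

\item Wang, H., Li, B. and Leng, C. (2009). Shrinkage tuning parameter selection with a diverging number of parameters. {\sl Journal of the Royal Statistical Society} Series B {\bf 71} 671--683.

\item Yu, W. and Bondell, H. D. (2024). Variational Bayes for fast and accurate empirical likelihood inference. {\sl Journal of the American Statistical Association} {\bf 119} 1089--1101.

\item Zhu, H., Zhou, H., Chen, J., Li, Y., Lieberman, J. and Styner, M. (2009). Adjusted exponentially tilted likelihood with applications to brain morphology. {\sl Biometrics} {\bf 65} 919--927.
\end{description}

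\end{document}
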